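\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\KL}{\operatorname{KL}}
\renewcommand{\d}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Peaks of Capacity-Constrained Wasserstein Barycenters:\\
Universal Bounds, Extremal Inputs, and Halving Lines}
\author{Claude}
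\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many peaks a capacity-constrained Wasserstein barycenter of $p$
measures on an interval can have.  For capacities that are uniform in the
target variable, we prove that its density has at most $1+p/(2\delta^2)$ peaks
of relative prominence greater than $\delta$.  The bound holds for arbitrary
inputs and every value of the entropic parameter, including zero.  We then show
that it is sharp up to a constant when $p$ is at least a fixed positive power
of $1/\delta$, and that the exponent is sharp as soon as
$p/\log(1/\delta)\to\infty$.  The examples are empirical measures with equal
weights and a constant capacity density.  In particular, inputs with $N$ atoms
in total can have a barycenter with $N^{2-o(1)}$ local maxima.  Finally, for two
inputs we improve the bound to $O(\delta^{-4/3})$ and obtain a superlinear
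lower bound from halving lines of planar point sets.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Wasserstein barycenters \cite{AC} are often used to average distributions whose
shape matters.  On the line they are obtained by averaging quantile functions,
so the barycenter of any number of empirical measures on $n$ points is again an
empirical measure on $n$ points.  More generally, $p$ discrete inputs with $N$
atoms in total admit a barycenter with at most $N-p+1$ atoms \cite{ABM}.  In
this sense classical averaging creates no additional complexity.  It need not
remove any either, since equal inputs are reproduced with all their
oscillations.

A capacity constraint bounds a transport plan by a given measure; see
\cite{KM,KMS} for two marginals.  Malagoda Gamage \cite{MG} recently imposed
such a bound on each plan in the barycenter problem and proved existence,
duality, and convergence of an entropic regularization.  We study the shape of
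the resulting average.  Specifically, \emph{how many peaks can a
capacity-constrained barycenter have?}

The basic case is that of inputs $\nu_1,\ldots,\nu_p$ on an interval and
capacities $h\,\nu_i\otimes\eta$, where $\eta$ is normalized Lebesgue measure
and $h>1$ is constant.  The barycenter then has the form $h\,r\,\eta$ with
$0\le r\le1$.  Let $N_\delta(r)$ be the largest number of peaks of $r$ that are
separated by valleys deeper than $\delta$.

Our first contribution is the universal bound
\[
N_\delta(r)\le1+\frac{p}{2\delta^2}
\]
of Theorem~\ref{thm:universal}.  It assumes no regularity of the inputs and
does not depend on the weights, on $h$, or on the entropic parameter.  Thus a
finite capacity limits the oscillation of the barycenter, however oscillatory
the data may be.

Our second and main contribution is that this limit is reached, and by simple
data.  For every integer $L\ge1$, every $0<\delta\le1/13$, and every
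$p\ge24L\delta^{-2/L}$, Theorem~\ref{thm:sharp} provides $p$ empirical measures
on $n<1/\delta$ points, with equal weights and $h=10$, for which
\[
N_\delta(r)\ge64^{-L-2}\,\frac{p}{\delta^2}.
\]
The classical barycenter of these measures has at most $n$ atoms, while the
constrained one has on the order of $pn^2$ local maxima when $L$ is fixed.
Hence a capacity can also create far more peaks than there are data points.
The phenomenon persists for smooth inputs and for small entropic parameters.

Our third contribution shows that some lower bound on $p$ is necessary.  For
$p=2$ we prove $N_\delta(r)=O(\delta^{-4/3})$, and we show that planar point
sets with many halving lines produce barycenters with many peaks.  We do not
determine the exact exponent for any fixed $p$.

For classical barycenters, the preservation of shape properties on the line,
including unimodality, is examined in \cite{ZM}.  A related counting problem
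concerns mixtures of $n$ Gaussians of equal variance, which have at most $n$
modes on the line and can have more in higher dimensions; see \cite{EFR}.  We
know of no earlier upper or lower bound on the number of peaks under capacity
constraints.  Our methods come from line arrangements.  The recursive reuse of
parallel lines in Section~\ref{sec:extremal} is inspired by the long monotone
paths of Balogh, Regev, Smyth, Steiger, and Szegedy \cite{BRSSS}.  The new
difficulties are that $p$ arrangements must be visited at a common rank and
that all lines must carry the same mass.  The two-input upper bound adapts
Dey's convex-chain argument \cite{Dey} to a mixture of lines and parabolas;
levels of more general curves are studied in \cite{Chan}.  For halving lines
themselves, Dey's $O(n^{4/3})$ bound has recently been improved by a small
power \cite{OAI}, and T\'oth \cite{Toth} constructed examples with
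$ne^{\Omega(\sqrt{\log n})}$ halving lines.

Section~\ref{sec:preliminaries} fixes the model and the notion of a peak.
Section~\ref{sec:universal} represents barycenters by families of lines and
derives the universal bound.  The extremal inputs are built in
Section~\ref{sec:extremal}, and Section~\ref{sec:two} treats two inputs.
Appendix~\ref{sec:appendix} records the crossing inequality used there.

\section{Capacity-constrained barycenters and their peaks}
\label{sec:preliminaries}

Let $K\subset\R$ be a compact interval of positive length, let $\eta$ be
normalized Lebesgue measure on $K$, and put $c(x,y)=\frac12|x-y|^2$.  Fix
$p\ge2$, inputs $\nu_1,\ldots,\nu_p\in\P(K)$, and weights $\lambda_i>0$ of sum
one.  We write $\xi_i=\nu_i\otimes\eta$ and use $\rightharpoonup$ for weak
convergence.

\begin{assumption}[Capacities uniform in the target]\label{ass:capacity}
The capacities are $\widetilde\gamma_i=h_i(x)\,\xi_i$, where the Borel functions
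$h_i$ satisfy $1<\inf h_i\le\sup h_i<\infty$ and $h:=\int h_i\d\nu_i$ is
independent of $i$.
\end{assumption}

This assumption is in force throughout.  It makes the product plans $\xi_i$
admissible in the following problem.

\begin{definition}[Barycenter and load]\label{def:barycenter}
For $\epsilon\ge0$, minimize
\begin{equation}\label{eq:primal}
\sum_{i=1}^p\lambda_i
\left[\int c\d\gamma_i+\epsilon\KL(\gamma_i\mid\xi_i)\right]
\end{equation}
over plans $\gamma_i\le\widetilde\gamma_i$ with first marginals $\nu_i$ and a
common second marginal $\nu$.  The marginal $\nu$ of a minimizer is a
\emph{barycenter}.  Since $\nu\le h\eta$, we can write $\nu=h\,r_\epsilon\,\eta$
with $0\le r_\epsilon\le1$.  We call $r_\epsilon$ the \emph{load}.
\end{definition}

Thus $r_\epsilon(y)$ is the fraction of the capacity at $y$ that is in use.  Set
\[
\Phi_{\epsilon,a}(s):=\max_{0\le q\le a}\{sq-\epsilon(q\log q-q)\}.
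\]
We use the following results from \cite[Sections~3--5]{MG}.

\begin{theorem}[Existence and duality]\label{thm:known}
For every $\epsilon\ge0$, the minimum in \eqref{eq:primal} is attained and equals
\begin{equation}\label{eq:dual}
\epsilon+\sup\sum_{i=1}^p\lambda_i\left[\int\phi_i\d\nu_i
-\int\Phi_{\epsilon,h_i(x)}\bigl(\phi_i(x)+\psi_i(y)-c(x,y)\bigr)\d\xi_i\right],
\end{equation}
the supremum being over $\phi_i,\psi_i\in C(K)$ with $\sum_i\lambda_i\psi_i=0$.
For $\epsilon>0$ the minimizer is unique, and as $\epsilon\downarrow0$ it
converges weakly to a minimizer for $\epsilon=0$.
\end{theorem}

\begin{definition}[Number of peaks]\label{def:peaks}
For $r\in L^\infty(K)$ and $\delta>0$, let $N_\delta(r)$ be the supremum of the
integers $m$ for which $K$ contains disjoint intervals of positive length,
ordered as
\[
I_1<J_1<I_2<\cdots<J_{m-1}<I_m,
\]
such that the means of $r$ on $I_a$ and on $I_{a+1}$ both exceed its mean on
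$J_a$ by more than $\delta$, for every $a<m$.
\end{definition}

Three facts follow directly from the definition.  First, $N_\delta$ is lower
semicontinuous under weak convergence of the measures $r\eta$ with $r\ge0$.
Second, if $N_\delta(r)\ge m$, then there are points
$z_1<y_1<\cdots<y_{m-1}<z_m$, outside any prescribed null set, with
\begin{equation}\label{eq:points}
\min\{r(z_a),r(z_{a+1})\}>r(y_a)+\delta\qquad(1\le a<m).
\end{equation}
Third, if $r$ is a step function with values in $\frac1n\mathbb Z$ and
$\delta<1/n$, then $N_\delta(r)$ is its number of local maxima, each plateau
being counted once.

\section{A universal bound on the number of peaks}\label{sec:universal}

\subsection{Representation by lines}

A \emph{line} is an affine function $\ell:\R\to\R$.  The space $\Lin$ of lines
is identified with $\R^2$.  In the next proof, the $L^1$ estimate on the
potentials follows the approach of \cite{KMS} to the two-marginal problem.

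\begin{proposition}[Line representation]\label{prop:lines}
For each $\epsilon\ge0$ there are $\pi_i\in\P(\Lin)$ and functions
$v_i:K\to\R$ such that the load $r$ of every barycenter satisfies, for almost
every $y$ and all $i$,
\begin{equation}\label{eq:representation}
\sum_{j=1}^p\lambda_jv_j(y)=\frac{y^2}2,
\qquad
\pi_i\{\ell:\ell(y)>v_i(y)\}\le r(y)\le\pi_i\{\ell:\ell(y)\ge v_i(y)\}.
\end{equation}
If $\epsilon=0$, then $\pi_i$ is a push-forward of $h_i\nu_i/h$.
\end{proposition}

\begin{proof}
Take a maximizing sequence in \eqref{eq:dual}, normalized by
$\int\psi_i\d\eta=0$, and put $\omega_i=\phi_i+\psi_i-c$.  Up to a constant, the
dual objective is
$-\sum_i\lambda_i\int(\Phi_{\epsilon,h_i}(\omega_i)-\omega_i)\d\xi_i$.  With
$a=\min_i\inf h_i>1$, the choices $q=0$ and $q=a$ give
\[
\Phi_{\epsilon,h_i}(s)-s\ge\max\{-s,\,(a-1)s-\epsilon a\log a\}.
\]
Hence $\omega_i$ is bounded in $L^1(\xi_i)$.  Integrating in each variable
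shows that $\phi_i$ and $\psi_i$ are bounded in $L^1(\nu_i)$ and $L^1(\eta)$.
By Koml\'os' theorem \cite{Komlos}, a bounded sequence in $L^1$ has a
subsequence whose Ces\`aro means converge almost everywhere to an integrable
function.  We apply it on the disjoint union of our $2p$ measure spaces.

For any optimal tuple $\gamma_i=q_i\xi_i$, the duality gap equals
\[
\sum_i\lambda_i\int\bigl[\Phi_{\epsilon,h_i}(\omega_i)-q_i\omega_i
+\epsilon(q_i\log q_i-q_i)\bigr]\d\xi_i.
\]
The integrands are nonnegative, continuous, and convex in $\omega_i$.  The gap
therefore tends to zero along the Ces\`aro means, and by Fatou's lemma it
vanishes at their limits, which we again call $\phi_i,\psi_i,\omega_i$.  Thus
$q_i$ attains the maximum defining $\Phi_{\epsilon,h_i}(\omega_i)$ almost
everywhere.

Put $\ell_{i,x}(y)=xy-x^2/2+\phi_i(x)$ and $v_i(y)=y^2/2-\psi_i(y)$, so that
$\omega_i=\ell_{i,x}(y)-v_i(y)$.  If $X$ has law $h_i\nu_i/h$, then
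$r(y)=\mathbb E[q_i(X,y)/h_i(X)]$.  For $\epsilon=0$, the ratio $q_i/h_i$ is $1$
where $\omega_i>0$ and $0$ where $\omega_i<0$, and we let $\pi_i$ be the law of
$\ell_{i,X}$.  For $\epsilon>0$, let $E$ be an independent standard exponential
variable.  Then
\[
\frac{q_i}{h_i}=\min\{1,e^{\omega_i/\epsilon}/h_i\}
=\Pr\bigl(\omega_i+\epsilon(E-\log h_i)>0\bigr),
\]
and we let $\pi_i$ be the law of $\ell_{i,X}+\epsilon(E-\log h_i(X))$.
\end{proof}

The functions $v_i$ can be eliminated.  For
$\boldsymbol\pi=(\pi_1,\ldots,\pi_p)$ and $0<s<1$, define
\[
Q_i(y,s):=\sup\{t:\pi_i\{\ell:\ell(y)\ge t\}\ge s\},
\qquad
F(y,s):=\sum_i\lambda_iQ_i(y,s)-\frac{y^2}2,
\]
and let $r_{\boldsymbol\pi}(y)$ be the length of $\{s\in(0,1):F(y,s)>0\}$.

\begin{lemma}[Quantile formula and uniqueness]\label{lem:quantile}
Given $\boldsymbol\pi$, the following hold for all but countably many $y$.
\begin{enumerate}[label=\textup{(\roman*)}]
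\item If \eqref{eq:representation} holds at $y$, then
$r(y)=r_{\boldsymbol\pi}(y)$.
\item If $\pi_i^{(n)}\rightharpoonup\pi_i$ for every $i$, then
$r_{\boldsymbol\pi^{(n)}}(y)\to r_{\boldsymbol\pi}(y)$.
\end{enumerate}
In particular, the barycenter is unique also for $\epsilon=0$.
\end{lemma}

\begin{proof}
Each $Q_i(y,\cdot)$ is nonincreasing.  If $F(y,\cdot)$ has two zeros, then each
$Q_i(y,\cdot)$ has a constant value $t_i$ between them, and
$E_i=\{\ell:\ell(y)=t_i\}$ has positive $\pi_i$-measure.  If every $E_i$
contains an atom $\ell_i$ of $\pi_i$, then $y$ solves one of the countably many
equations $\sum_i\lambda_i\ell_i(y)=y^2/2$.  Otherwise some $E_i$ is charged by
the nonatomic part of $\pi_i$.  This also happens for only countably many $y$,
because sets $E_i$ belonging to different $y$ share at most one line.

Suppose now that $F(y,\cdot)$ has at most one zero.  By
\eqref{eq:representation}, $Q_i(y,s)\ge v_i(y)$ for $s<r(y)$ and
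$Q_i(y,s)\le v_i(y)$ for $s>r(y)$.  Summation gives (i).  Weak convergence
implies convergence of the quantiles for almost every $s$, which gives (ii).
\end{proof}

If each $\pi_i$ is uniform on a list of $n$ lines, let $Q_i^k(y)$ be the $k$th
largest of their values at $y$.  We call $Q_i^k$ the \emph{level of rank $k$}.
In this case $r_{\boldsymbol\pi}=u/n$, where
\begin{equation}\label{eq:count}
u(y):=\#\Bigl\{k:\sum_i\lambda_iQ_i^k(y)>\frac{y^2}2\Bigr\}.
\end{equation}

\subsection{The quadratic bound}

A valley of the load forces many pairs of lines in one of the families to
cross.  Each pair can do so only once.

\begin{theorem}[Universal peak bound]\label{thm:universal}
For every $\epsilon\ge0$ and $\delta>0$,
\[
N_\delta(r_\epsilon)\le1+\frac{p}{2\delta^2}.
\]
\end{theorem}

\begin{proof}
Choose points as in \eqref{eq:points} at which \eqref{eq:representation} holds.
Consider one triple $(z,y,z')=(z_a,y_a,z_{a+1})$, and put
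\[
A_i=\{\ell:\ell(z)\ge v_i(z),\ \ell(y)\le v_i(y)\},
\qquad
B_i=\{\ell:\ell(z')\ge v_i(z'),\ \ell(y)\le v_i(y)\}.
\]
By \eqref{eq:representation}, both sets have $\pi_i$-measure greater than
$\delta$.  Suppose there were $\ell_i\in A_i\cap B_i$ for every $i$.  The
strictly concave function $t\mapsto\sum_i\lambda_i\ell_i(t)-t^2/2$ would then be
nonnegative at $z$ and $z'$ and nonpositive at $y$, which is impossible.

Hence $A_i\cap B_i=\varnothing$ for some $i$, and we assign the triple to such
an index.  For $\ell\in A_i$ and $\ell'\in B_i$, disjointness gives
\[
\ell(z)\ge v_i(z)>\ell'(z),\qquad \ell'(z')\ge v_i(z')>\ell(z').
\]
Thus $\ell$ has the smaller slope, and the two lines cross in $(z,z')$.  The
sets $A_i\times B_i$ of different triples assigned to $i$ are consequently
disjoint.  They lie in the set of pairs with increasing slopes, whose
$\pi_i\otimes\pi_i$-measure is at most $1/2$.  Summing over $i$ gives
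$(m-1)\delta^2\le p/2$.
\end{proof}

By an \emph{empirical measure on $n$ points} we mean a measure
$\frac1n\sum_{j=1}^n\delta_{x_j}$, with repetitions allowed.

\begin{corollary}[Empirical inputs]\label{cor:empirical}
If $h_i\equiv h$ and the inputs are empirical measures on $n$ points, then
$r_0$ is a step function with at most $1+pn^2/2$ local maxima.
\end{corollary}

\begin{proof}
By \eqref{eq:count}, $r_0$ is a step function with values in
$\frac1n\mathbb Z$.  Let $\delta\uparrow1/n$ in Theorem~\ref{thm:universal}.
\end{proof}

\section{Extremal empirical inputs}\label{sec:extremal}

We first give a criterion for families of lines to define a barycenter.  We
then construct families whose levels have rapidly oscillating sums, ignoring
both the parabola $y^2/2$ and the marginal constraints.  The last step restores
these two features.

\subsection{An optimality criterion}

\begin{lemma}[Optimality criterion]\label{lem:criterion}
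For $i\le p$ and $j\le n$, let $\ell_{ij}$ be a line with slope $x_{ij}\in K$,
and let $q_{ij}:K\to[0,1]$ be Borel with $m_{ij}:=\int q_{ij}\d\eta\in(0,1)$.
Assume that $m_{ij}=m_{ij'}$ whenever $x_{ij}=x_{ij'}$.  Suppose that there are
functions $v_i$ such that, almost everywhere,
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sum_i\lambda_iv_i(y)=y^2/2$;
\item $q_{ij}=1$ where $\ell_{ij}>v_i$, and $q_{ij}=0$ where $\ell_{ij}<v_i$;
\item $u:=\sum_jq_{ij}$ is independent of $i$.
\end{enumerate}
Put $h=n/\int u\d\eta$.  Then the data
\[
\nu_i=\frac hn\sum_jm_{ij}\delta_{x_{ij}},
\qquad
\widetilde\gamma_i=\frac hn\sum_j\delta_{x_{ij}}\otimes\eta
\]
satisfy Assumption~\ref{ass:capacity} with $h_i(x_{ij})=1/m_{ij}$, and
$r_0=u/n$.
\end{lemma}

\begin{proof}
The first assertion is immediate.  Admissible tuples can be written as
$\frac hn\sum_j\delta_{x_{ij}}\otimes q'_{ij}\eta$, where $0\le q'_{ij}\le1$,
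$\int q'_{ij}\d\eta=m_{ij}$, and (c) holds for $q'$.  Since
$c(x_{ij},y)+\ell_{ij}(y)-y^2/2$ is independent of $y$, the cost of such a tuple
is a constant minus
\[
\frac hn\int\sum_{i,j}\lambda_iq'_{ij}\,(\ell_{ij}-v_i)\d\eta.
\]
By (b), the choice $q'=q$ maximizes the integrand almost everywhere.
\end{proof}

We call $q_{ij}$ the \emph{activity} of $\ell_{ij}$, and say that the line is
\emph{active} where $q_{ij}=1$.

\begin{remark}[Activating the highest lines]\label{rem:highest}
Given the lines, define $u(y)$ by \eqref{eq:count} and activate exactly the
$u(y)$ highest lines of each family at $y$.  Then (a)--(c) hold at $y$ with
\[
v_i=\theta Q_i^{u(y)}+(1-\theta)Q_i^{u(y)+1}
\]
for a suitable common $\theta\in[0,1]$.  Here $Q_i^0$ is any number above
$y^2/2$ and above the values of the lines of family $i$, and $Q_i^{n+1}$ is any
number below all of these.
\end{remark}

\subsection{Sums of levels with many valleys}

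\begin{definition}[Two-slope systems]\label{def:system}
A \emph{family of size $n$} is a list of $n$ \emph{plus lines} with a common
slope $\sigma^+$ and $n$ \emph{minus lines} with a common slope
$\sigma^-<\sigma^+$.  A \emph{system of size $n$} is a finite list of such
families, each with its own two slopes.  Let $S^k$ be the sum of their levels of
rank $k$.  The system \emph{has $m$ valleys} if there are ranks
$k_1,\ldots,k_m\le n$ and \emph{test points}
$z_1<y_1<z_1'<\cdots<z_m<y_m<z_m'$ such that
\[
S^{k_a}(z_a)>0,\qquad S^{k_a}(y_a)<0,\qquad S^{k_a}(z_a')>0
\qquad(1\le a\le m).
\]
\end{definition}

\begin{lemma}[Prescribing a band of levels]\label{lem:band}
Let $W_1<\cdots<W_J$ be disjoint compact intervals, let $g$ be constant on each
of them, and let $B\ge1$ be an integer.  There is a system of size $2B$ with $J$
families such that $S^k=g$ on $\bigcup_jW_j$ whenever $B<k\le2B$.
\end{lemma}

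\begin{proof}
It suffices to represent by one family a function that equals $0$ on
$W_1,\ldots,W_{j-1}$ and a constant $\kappa$ on $W_j,\ldots,W_J$.  If
$\kappa\ne0$, let $\ell$ be a line taking the values $0$ and $\kappa$, in this
order, at two points of the gap preceding $W_j$.  If $\kappa=0$, let
$\ell(y)=y$.  Take $B$ copies of each of the lines $0,\kappa,\ell,\ell-M$.  For
large $M$, the levels of ranks $B+1,\ldots,2B$ agree on the given intervals with
the median of $0,\kappa,\ell$, which is the required function.
\end{proof}

The next lemma is the source of the quadratic growth.  It makes $R^2$ copies of
a pattern from only $R$ copies of each line.

\begin{lemma}[Multiplication of valleys]\label{lem:multiply}
Suppose a system of size $n$ with $p_0$ families has $m$ valleys.  For every
integer $R\ge1$, there is a system of size $4Rn$ with $p_0+R^2$ families that
has $R^2m$ valleys.
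\end{lemma}

\begin{proof}
Let $W$ be a compact interval containing the test points, and let $T$ be large.
In a family with $\Delta=\sigma^+-\sigma^-$, replace each plus line $\ell$ by
the lines $\ell-\Delta Ta'$ and each minus line $\ell$ by the lines
$\ell+\Delta TRb'$, where $a',b'\in\{0,\ldots,R-1\}$.  For $a,b$ in the same
range, put
\[
y_{ab}=T(a+Rb),\qquad \kappa_{ab}=T(\sigma^-a+\sigma^+Rb).
\]
At $y_{ab}+z$, the new plus and minus lines have the respective values
\[
\ell(z)+\kappa_{ab}+\Delta T(a-a')
\qquad\text{and}\qquad
\ell(z)+\kappa_{ab}+\Delta TR(b'-b).
\]
For large $T$, the $R^2$ intervals $y_{ab}+W$ are disjoint.  On $y_{ab}+W$, the
plus lines with $a'=a$ and the minus lines with $b'=b$ form a translate of the
original family.  Exactly $k_{ab}=n(a+R-1-b)$ of the other lines lie above this
translate, and the rest lie below it.  The number $k_{ab}$ is the same for all
families.

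Put $B=2Rn$.  In every family and for each of its two slopes, add $Rn$ very high
and $2Rn$ very low lines.  The resulting system has size $2B$, and its level sums
$\widehat S$ satisfy
\[
\widehat S^{\,B+k_{ab}+k}(y_{ab}+z)=S^k(z)+C_{ab}\qquad(z\in W,\ 1\le k\le n),
\]
where $C_{ab}$ is the sum of $\kappa_{ab}$ over the families.  All ranks on the
left belong to $(B,2B]$.  By Lemma~\ref{lem:band}, another $R^2$ families cancel
the constants $C_{ab}$ at these ranks.  Each interval $y_{ab}+W$ then contains
$m$ valleys.
\end{proof}

\subsection{Realization with equal masses}

Shrinking a system towards the origin makes the parabola in \eqref{eq:count}
negligible.  Lemma~\ref{lem:criterion} would then give a barycenter with many
peaks, but with unequal masses and nonconstant $h_i$.  To obtain empirical
measures, we arrange that every line is active for exactly the same length.

\begin{proposition}[Equal-mass realization]\label{prop:realization}
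Suppose a system of size $n_0$ with $p_0$ families has $m$ valleys.  Let
$p\ge3(p_0+1)$ and $n=4(n_0+1)$.  For $K=[-5,5]$, $h_i\equiv10$, and equal
weights, there are $p$ empirical measures on $n$ points such that
$N_\delta(r_0)>m$ for all $\delta<1/n$.
\end{proposition}

\begin{proof}
We construct lines as in Lemma~\ref{lem:criterion} whose activities all have
Lebesgue integral one.  Then $m_{ij}=1/10$, as required.

\smallskip\noindent\emph{Step 1: normalization.}
Write $p-p_0=p'+p''$ with integers $p',p''\ge p/3$.  Give the original families
$1,\ldots,p_0$ weight $1/p$, and add families $0$ and $p_0+1$ with weights
$\lambda_0=p'/p$ and $\lambda_{p_0+1}=p''/p$.  At the end of the construction,
these two are replaced by $p'$ and $p''$ identical copies of weight $1/p$, which
preserves (a)--(c).

In family $0$ all minus lines are zero, and in family $p_0+1$ all plus lines are
zero.  Their other lines are chosen negative at the test points, so these
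families contribute nothing there at ranks $k\le n_0$.  Multiply the original
system by a small positive constant, and choose the two new nonzero slopes so
that
\begin{equation}\label{eq:normalization}
\sum_i\lambda_i\sigma_i^\pm=\pm\tfrac12.
\end{equation}
Put $\Delta_i=\sigma_i^+-\sigma_i^-$.  If the constant is small enough, then
$|\sigma_i^\pm|\le2$, $\Delta_i\le2$, and $\lambda_0\Delta_0\ge1/4$.  Finally,
perturb the intercepts so that they are distinct within each family.  The
weighted level sums keep their strict signs at the test points.

\smallskip\noindent\emph{Step 2: potentials.}
For $t\ge0$ and $y\in K$, define
\begin{align*}
g_i(t)&=\frac{\Delta_i}2\min\{t,\tfrac12\}
+\frac{\mathbf 1_{\{i=0\}}}{2\lambda_0}\max\{t-\tfrac12,0\},\\
v_i(y)&=\max\{\sigma_i^-y,\sigma_i^+y\}+(|y|-1)\,g_i(|y|).
\end{align*}
By \eqref{eq:normalization}, $\sum_i\lambda_ig_i(t)=t/2$, and hence
$\sum_i\lambda_iv_i(y)=y^2/2$.  For $|y|\le\frac12$,
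\[
v_i(y)=\tfrac12(\sigma_i^++\sigma_i^-)y+\tfrac12\Delta_iy^2.
\]
The \emph{secant} of $v_i$ at two points is the line that agrees with $v_i$
there.  We need three properties.
\begin{enumerate}[label=(P\arabic*)]
\item Every line close enough to $\sigma_i^\pm y$ meets $v_i$ at exactly two
points of $K$, near $0$ and $\pm1$, and exceeds $v_i$ exactly between them.
\item For $i\ne0$, the function $v_i$ is convex and agrees with lines $Z_i^+$ on
$[\frac12,5]$ and $Z_i^-$ on $[-5,-\frac12]$.
\item For $\tau$ near $1$, the secant of $v_0$ at $\pm\tau$ and $\pm(\tau+1)$
exceeds $v_0$ exactly between these two points.
\end{enumerate}
For (P1), note that $(1-t)g_i(t)<\Delta_it$ for $t>0$.  The only case to check
is $i=0$ and $\frac12\le t\le1$, where the left side is at most
$\Delta_0/8+1/(32\lambda_0)\le\Delta_0/4$.  Thus $\sigma_i^\pm y-v_i(y)$ vanishes
only at $0$ and $\pm1$, and is positive exactly between them.  It is smooth with
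nonzero derivative near both zeros, so (P1) follows.  Property (P2) is read off
from the formula.  For (P3) with the plus sign, $v_0$ is strictly convex on
$[\frac12,5]$.  Its secant at $1$ and $2$ is $\sigma_0^+y+(y-1)g_0(2)$, which is
strictly below $v_0$ on $[-5,\frac12]$ because $g_0$ is strictly increasing.
This inequality is stable under perturbation.  The minus sign is symmetric.

\smallskip\noindent\emph{Step 3: the main lines.}
Fix $T$ such that the test points lie in $(-T,T)$ and every intercept $\beta$ in
family $i$ satisfies $|\beta|<\Delta_iT/2$.  Let $w>0$ be small and
$W=[-wT,wT]$.  To each line $\sigma_i^\pm y+\beta$ attach its own parameter
$d\in[0,2wT]$, and put $\tau=1+wT-d$.  The corresponding \emph{main line} has
value $w\beta$ at $0$ and agrees with $v_i$ at $\pm\tau$.  Its slope is
$\sigma_i^\pm+O(w)$, uniformly in $d$, and its other intersection with $v_i$ is
at
\[
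\mp2w\beta/\Delta_i+O(w^2)\in W.
\]
Outside $W$, activate the line where it exceeds $v_i$.  By (P1), this is an
interval of length $1-d$.

Inside $W$, apply the rule of Remark~\ref{rem:highest} to the main lines, and
call the resulting count $u_W$.  For fixed parameters, all comparisons in this
rule are strict except at finitely many points, since the lines of a family are
distinct and the level sums are piecewise affine.  By dominated convergence, the
length for which each line is active in $W$ depends continuously on the vector
of parameters.  These lengths define a continuous self-map of a cube with edge
$[0,2wT]$.  Choose a fixed point, by Brouwer's theorem.  Every main line is then
active for total length one.

\smallskip\noindent\emph{Step 4: balancing the two sides.}
Let $D_i$ be the sum of the parameters of the plus lines in family $i$, and put
$t_i=wT'+D_i$, where $T'>T$ is a large constant.  Add to family $i$ the secant
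$b_i^+$ of $v_i$ at $t_i,t_i+1$ and the secant $b_i^-$ at $t_i-1,t_i$.  Activate
each between its two points, in agreement with (P1).  On $W$,
\[
b_i^\pm(y)=\sigma_i^\pm y\mp\tfrac12\Delta_it_i+O(w^2).
\]
Fix $T'$ large, and then take $w$ small.  On $W$, the line $b_i^-$ is active and
lies above $y^2/2$ and all main lines, whereas $b_i^+$ is inactive and lies below
them.  Redefine $v_i$ on $W$ by Remark~\ref{rem:highest}, with $b_i^-$ and
$b_i^+$ as the two extreme levels.  Now (a) and (b) hold almost everywhere on
$K$, and $v_i=O(w)$ on $W$.

Put $n_1=n_0+1$, and let $u_i$ count the active lines among the $2n_1$ lines of
family $i$ constructed so far.  On $W$ we have $u_i=u_W+1$.  Almost everywhere
outside $W$ we have $u_i\le n_1$, with $u_i=n_1$ for $|y|\le\frac12$ and $u_i=0$
for $|y|\ge\frac32$.  Moreover,
\begin{equation}\label{eq:balance}
\int_{wT}^5u_i\d y=(n_0-D_i)+(t_i-wT)+1=n_1+w(T'-T)
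\end{equation}
is independent of $i$.  Since $\int_Ku_i\d y=2n_1$, the integral of $u_i$ over
$[-5,-wT]$ is independent of $i$ as well.

\smallskip\noindent\emph{Step 5: matching the marginals.}
The active set of each line of family $0$ ends at a point $\pm\tau$ with
$\tau=1+O(w)$.  For each such line, add the secant of $v_0$ at $\pm\tau$ and
$\pm(\tau+1)$, active between these points.  Let $u$ be the new count in family
$0$.  Then $u=u_0$ on $[-\frac12,\frac12]$.  Almost everywhere outside $W$ we
have $u\le n_1$, with equality for $|y|\le\frac32$.

For $i\ne0$, add $n_1$ copies of each of $Z_i^+$ and $Z_i^-$.  Give each copy the
activity $(u-u_i)/n_1$ on its interval in (P2), and zero elsewhere.  This
activity takes values in $[0,1]$.  By \eqref{eq:balance} and its counterpart on
the left, its integral equals that of $(u-u_0)/n_1$ over the same interval,
which is one.

Every family now has $4n_1=n$ lines, with total activity $u$, so (c) holds.  The
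new lines satisfy (b) outside $W$ by (P2) and (P3).  On $W$ they are inactive and
bounded above by a negative constant independent of $w$, so (b) holds there
too.  All slopes lie in $K$, since their absolute values are at most
$2+\max_ig_i(2)+O(w)\le19/4+O(w)$.  Lemma~\ref{lem:criterion} gives
\[
r_0=(u_W+1)/n\qquad\text{on }W.
\]

It remains to count the peaks.  For a main line $\ell$ we have
$\ell(wz)/w=\sigma_i^\pm z+\beta+O(w)$ for $|z|\le T$, while
$(wz)^2/(2w)=O(w)$.  Thus, for small $w$, we have $u_W\ge k_a$ near $wz_a$ and
$wz_a'$, and $u_W\le k_a-1$ near $wy_a$.  Between consecutive valleys, keep
whichever of the two high neighborhoods has the larger mean.  This gives
$N_\delta(r_0)\ge m+1$ for $\delta<1/n$.
\end{proof}

\subsection{Sharpness of the universal bound}

\begin{theorem}[Empirical inputs with many peaks]\label{thm:sharp}
Let $L\ge1$ be an integer, let $0<\delta\le1/13$, and let
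$p\ge24L\delta^{-2/L}$.  For $K=[-5,5]$, $h_i\equiv10$, and equal weights, there
are $p$ empirical measures on $n<1/\delta$ points such that
\[
N_\delta(r_0)\ge64^{-L-2}\,\frac{p}{\delta^2}.
\]
\end{theorem}

\begin{proof}
Put $m=\lfloor p/12\rfloor\ge p/24$ and
$R=\lfloor\frac14(13\delta)^{-1/L}\rfloor$.  Lemma~\ref{lem:band}, with $B=1$ and
alternating values $1,-1,\ldots,1$, gives a system of size $2$ with $2m+1$
families and $m$ valleys.

Suppose $R\ge1$.  Applying Lemma~\ref{lem:multiply} $L$ times gives a system with
\[
n_0=2(4R)^L,\qquad p_0=2m+1+LR^2,
\]
and $mR^{2L}$ valleys.  We have $3(p_0+1)\le p/2+p/4+p/8<p$ and
$4(n_0+1)\le12(4R)^L<1/\delta$.  Since $R\ge\frac18(13\delta)^{-1/L}$,
Proposition~\ref{prop:realization} yields
\[
N_\delta(r_0)\ge\frac p{24}\,64^{-L}(13\delta)^{-2}\ge64^{-L-2}p\delta^{-2}.
\]
If $R=0$, then $(13\delta)^{-2}<16^L$.  The same bound follows by applying
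Proposition~\ref{prop:realization} to the initial system, for which $n=12$.
\end{proof}

Let $\mathcal N(p,\delta)$ be the supremum of $N_\delta(r_\epsilon)$ over all
$\epsilon\ge0$ and all data with $p$ inputs that satisfy
Assumption~\ref{ass:capacity}.

\begin{corollary}[The worst-case number of peaks]\label{cor:asymptotics}
As $\delta\downarrow0$, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $p\ge\delta^{-\alpha}$ for a fixed $\alpha>0$, then
$\mathcal N(p,\delta)=\Theta_\alpha(p\delta^{-2})$.
\item If $p/\log(1/\delta)\to\infty$, then
$\mathcal N(p,\delta)=p\,\delta^{-2+o(1)}$.
\end{enumerate}
Moreover, for constant capacity densities and empirical inputs on $n$ points
with $pn\le N$, the largest possible number of local maxima of $r_0$ is
$N^{2-o(1)}$.
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:universal} and
Corollary~\ref{cor:empirical}.  For (i), take $L=\lceil3/\alpha\rceil$.  For
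(ii), fix $\theta>0$ and take $L=\lceil\theta\log(1/\delta)\rceil$.  Then
$24L\delta^{-2/L}=O_\theta(\log(1/\delta))$ and
$64^{-L}\ge\delta^{\theta\log64}/64$, and $\theta$ is arbitrary.  For the last
assertion, take $L=\lceil\sqrt{\log(1/\delta)}\rceil$ and
$p=\lceil24L\delta^{-2/L}\rceil$.  This gives $pn\le\delta^{-1-o(1)}$ and
$\delta^{-2+o(1)}$ local maxima.
\end{proof}

\begin{remark}[Smooth inputs and positive regularization]\label{rem:robust}
For constant $h$, the unregularized barycenter is weakly continuous in the
inputs.  Indeed, gluing an admissible plan to an optimal $W_1$-coupling of
$\nu_i$ and $\nu_i'$ gives a plan dominated by $h\,\nu_i'\otimes\eta$.  Its
second marginal is unchanged, and its cost changes by at most
$\operatorname{diam}(K)W_1(\nu_i,\nu_i')$.  Limits of optimal tuples are therefore
optimal, and Lemma~\ref{lem:quantile} gives uniqueness.  By lower semicontinuity
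of $N_\delta$, the bound in Theorem~\ref{thm:sharp} holds on a weakly open set of
inputs.  This set contains empirical measures with distinct atoms, as well as
smooth positive densities.  By Theorem~\ref{thm:known}, for each such tuple the
bound also holds for $r_\epsilon$ when $\epsilon>0$ is small enough.
\end{remark}

\section{Two inputs and halving lines}\label{sec:two}

Let $p=2$, and consider two lists of $n$ lines.  Call the functions
$\lambda_1\ell_{1j}$ \emph{red} and the functions $y^2/2-\lambda_2\ell_{2j}$
\emph{blue}.  The $k$th inequality in \eqref{eq:count} says that the $k$th highest
red curve is above the $k$th lowest blue curve.  Hence, wherever the $2n$ values
are distinct,
\begin{equation}\label{eq:red-count}
u(y)=\#\{\text{red curves among the $n$ highest curves at }y\}.
\end{equation}

\subsection{A smaller exponent}

The curves are in \emph{general position} if no three are concurrent, no two are
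tangent, and no two differ by a constant.  A red and a blue curve may cross
twice, so the bounds for lines in \cite{Dey,OAI} do not apply directly.  We use
Dey's convex chains to draw two graphs, one on each color class.

\begin{proposition}[Large changes of the upper half]\label{prop:changes}
Consider $n$ red and $n$ blue curves in general position, with distinct values at
each of $t_0<\cdots<t_m$.  Let $U_s$ be the set of the $n$ highest curves at
$t_s$, and let $1\le D\le n$ be an integer.  If $|U_{s-1}\setminus U_s|\ge D$ for
all $s$, then $m\le C(n/D)^{4/3}$, where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
\emph{Step 1: random convex chains.}
At step $s$, the curves in $U_{s-1}\setminus U_s$ \emph{fall} and those in
$U_s\setminus U_{s-1}$ \emph{rise}.  Match these two sets by a uniform random
bijection, independently for each $s$.  A matched pair $(f,g)$, with $f$ falling,
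is a \emph{switch}.  The polynomial $g-f$ has degree at most two and changes sign
from negative to positive on $[t_{s-1},t_s]$.  It therefore has exactly one zero
there, at which its derivative is positive.  Start on each curve of $U_0$, and
pass from $f$ to $g$ at this zero whenever a switch occurs.  This gives $n$ convex
functions on $\R$, called \emph{chains}.  No curve is followed by two chains at
the same time.

A switch $(f,g)$ at step $s$ is \emph{good} if $f$ is red and one of the
following holds.
\begin{enumerate}[label=(\roman*)]
\item The curve $g$ is red.  We then put $f^*=g$ and $s'=s$.
\item The curve $g$ is blue, it next falls at a step $s'$ where it is matched to
a red curve $f^*$, and $f$ does not rise at any step strictly between $s$ and
$s'$.
\end{enumerate}
The reflection $f\mapsto y^2/2-f$ exchanges the two colors, and it exchanges
rising with falling.  Let $G$ count the good switches, and let $G'$ count those
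that are good after reflection.  Every monochromatic switch is counted by $G$ or
$G'$.

Consider a switch from a red $f$ to a blue $g$, and the first later step at which
$g$ falls or $f$ rises.  If there is none, the switch is the last of its chain.
If $g$ falls at that step, then either the switch is good or the next switch of
$g$ is monochromatic.  If $f$ rises, the reflected alternative holds.  Each
monochromatic switch is reached in this way at most once.  Hence there are at
most $G+G'+n$ switches from red to blue.  Following the chains shows that there
are at most $n$ more switches from blue to red than from red to blue.  Thus
\begin{equation}\label{eq:switches}
mD\le3(G+G'+n).
\end{equation}
By symmetry, it is enough to prove $\mathbb EG=O(n^{4/3}D^{-1/3})$.

\smallskip\noindent\emph{Step 2: a graph on the red lines.}
Associate to a good switch the edge $ff^*$.  Its \emph{piece} is the part of the
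chain between $f$ and $f^*$, which is a corner in case (i) and a closed blue arc
in case (ii).  Different pieces of a chain are disjoint.  By convexity, $f$ has
smaller slope than $f^*$, and they cross in $(t_{s^*-1},t_{s^*})$ for some
$s\le s^*\le s'$.  Since $f$ does not fall at any of the steps $s+1,\ldots,s'$,
the index $s$ is the last step up to $s^*$ at which $f$ falls.

Consequently the pair $\{f,f^*\}$ determines $s$, independently of the random
choices, and the graph is simple.  A given pair occurs through (i) with
probability at most $1/D$.  The same holds for (ii), by conditioning on the
matching at step $s$, which determines $g$ and $s'>s$.  Each pair therefore occurs
with some probability $\theta\le2/D$.

Repeat the construction independently $D$ times.  Since
$1-(1-\theta)^D\ge D\theta/3$, some outcome has $e\ge D\,\mathbb EG/3$ distinct
edges.  Fix such an outcome, and keep one piece for each edge.  Regard red lines
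as points of $\Lin\cong\R^2$, and draw an edge as the set of lines that support its
chain at a point of its piece.  This set is a simple arc from $f$ to $f^*$,
parametrized by the slope.  By general position, it contains no other red line.

\smallskip\noindent\emph{Step 3: intersections of edges.}
Suppose that two edges with four distinct endpoints, coming from chains $\Gamma$
and $\Gamma'$, contain a common line $\Lambda$.  Then $\Lambda$ is not red, so it
touches each chain at a single point.  Let $a$ and $a'$ be the abscissas of these
points.  We assign to the pair of edges a crossing point $P$ of the arrangement
that lies on both chains.

If $a=a'$, general position forces the two pieces to be overlapping arcs of the
same blue curve.  Let $P$ be the left endpoint of their overlap.  The triple
$(\Gamma,\Gamma',P)$ determines both pieces.

If $a\ne a'$, then $\Gamma-\Gamma'$ has opposite strict signs at $a$ and $a'$.
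Let $P$ be the leftmost common point of the chains between these abscissas.  Just
before $P$ the chains follow different curves, so $P$ is a crossing.  Between $a$
and $a'$, the line $\Lambda$ is the convex envelope of $\min\{\Gamma,\Gamma'\}$.
Thus $(\Gamma,\Gamma',P)$ determines $\Lambda$, and hence both edges.

The arrangement has at most $4n^2$ crossings, and each lies on at most two chains
of each repetition.  There are therefore at most $2\cdot4n^2(2D)^2$ pairs of edges
as above.  Lemma~\ref{lem:crossing} gives $e=O(n^{4/3}D^{2/3})$, whence
$\mathbb EG=O(n^{4/3}D^{-1/3})$.  Taking expectations in \eqref{eq:switches} and
using $D\le n$ completes the proof.
\end{proof}

\begin{theorem}[Peak bound for two inputs]\label{thm:two}
There is an absolute constant $C$ such that, for $p=2$, all $\epsilon\ge0$, and
all $0<\delta\le1$,
\[
N_\delta(r_\epsilon)\le C\delta^{-4/3}.
\]
\end{theorem}

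\begin{proof}
Choose $2m-1$ points as in \eqref{eq:points} at which \eqref{eq:representation}
and the conclusions of Lemma~\ref{lem:quantile} hold.  Approximate $\pi_1$ and
$\pi_2$ weakly by uniform measures on $n$ lines.  After a small perturbation, the
associated curves are in general position and have distinct values at the chosen
points.  For large $n$, Lemma~\ref{lem:quantile} shows that the count
\eqref{eq:red-count} changes by more than $\delta n$ between consecutive points.
Proposition~\ref{prop:changes}, with $D=\lceil\delta n\rceil$, gives
$2m-2=O(\delta^{-4/3})$.
\end{proof}

\subsection{A lower bound from halving lines}

A \emph{halving line} of $2n$ planar points, no three collinear, passes through
two of them and leaves $n-1$ on each side.  Let $H(2n)$ be the largest possible
number of halving lines.  By point--line duality, there are $2n$ lines with
distinct slopes, no three concurrent, for which the set of the $n$ highest lines
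changes $H(2n)$ times from left to right.

\begin{proposition}[Halving lines produce peaks]\label{prop:halving}
For $n\ge2$, there are an interval $K$, two inputs with $n$ atoms each, and
capacities satisfying Assumption~\ref{ass:capacity} such that, for equal weights,
\[
N_\delta(r_0)\ge H(2n)/16\qquad\text{for all }\delta<1/n.
\]
\end{proposition}

\begin{proof}
In the arrangement just described, color a uniformly random set of $n$ lines red
and the others blue.  Consider two consecutive changes of the upper half.  The
number of red lines in it first decreases and then increases if at most two
specified lines are red and at most two specified lines are blue.  The two
specified sets are disjoint, because they lie in opposite halves between the
changes.  The probability of this event is at least
\[
\frac{n^2(n-1)^2}{2n(2n-1)(2n-2)(2n-3)}\ge\frac1{16}.
\]
Fix a coloring with at least $(H(2n)-1)/16$ such valleys.

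Take the red lines as the first family and the negatives of the blue lines as the
second, and multiply all intercepts by a small $w>0$.  Define activities by
Remark~\ref{rem:highest}.  Choose a generic point $z$ in each maximal interval on
which the original upper half is constant.  For small $w$, the curves in
\eqref{eq:red-count} have the same order at $wz$ as the original lines have at $z$.
All valleys therefore survive.  Each line is active on a set of positive length,
since the two halves are exchanged between $-\infty$ and $+\infty$.  Finally,
choose $K$ to contain the slopes and the support of $u$ in its interior, and apply
Lemma~\ref{lem:criterion}.
\end{proof}

\begin{remark}[No universal bound on the variation]\label{rem:variation}
T\'oth \cite{Toth} proved that $H(2n)\ge ne^{\Omega(\sqrt{\log n})}$.  Hence, as
$\delta\downarrow0$,
\[
\delta^{-1}e^{\Omega(\sqrt{\log(1/\delta)})}
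\le\mathcal N(2,\delta)\le C\delta^{-4/3}.
\]
In particular, even for two inputs, the total variation of the load has no
universal bound.  Unlike Theorem~\ref{thm:sharp}, this lower bound allows unequal
masses and nonconstant $h_i$.
\end{remark}

\section{Discussion and future directions}\label{sec:discussion}

A capacity has two effects on the shape of a barycenter.  It bounds the number of
peaks of a given relative prominence, regardless of the inputs.  It can also
generate peaks up to this bound from inputs with few atoms.  The linear sparsity
of classical discrete barycenters therefore has no counterpart for the number of
steps.  In particular, any exact method that lists the steps of the barycenter of
empirical inputs with $N$ points in total needs $N^{2-o(1)}$ time in the worst
case, already on the line.

Our estimates determine the exponent of $\mathcal N(p,\delta)$ when $p$ grows
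faster than $\log(1/\delta)$.  They leave a gap for fixed $p$.  For fixed $p\ge3$,
we have not improved on the exponent $2$, and we do not know whether the
logarithmic number of inputs is a true threshold.  We also do not know whether the
superlinear lower bound for two inputs can be attained with a constant capacity
density.

The upper bounds use the fact that the capacity is uniform in the target
variable, since an oscillating capacity can impose oscillations of its own.
Estimates in terms of the variation of a general density $h_i(x,y)$ would be a
natural extension.  Another is to count peaks in $\R^d$, where the lines of
Proposition~\ref{prop:lines} become hyperplanes.

\appendix
\section{A crossing inequality for independent edges}\label{sec:appendix}

The arcs in Section~\ref{sec:two} may overlap.  We therefore use the following
known form of the crossing inequality \cite{ACNS,PT}, which counts pairs of edges
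instead of intersection points.

\begin{lemma}[Crossing inequality]\label{lem:crossing}
Let a simple graph with $n$ vertices and $e$ edges be drawn in the plane by simple
arcs whose interiors avoid the vertices.  Let $X$ be the number of pairs of edges
that have four distinct endpoints and whose arcs meet.  Then
$e\le4n+4n^{2/3}X^{1/3}$.
\end{lemma}

\begin{proof}
If $X=0$, a small perturbation gives a generic drawing in which independent edges
are still disjoint.  By the Hanani--Tutte theorem \cite{Tutte}, such a graph is
planar, so it has at most $3n$ edges.  In general, deleting one edge from each
counted pair gives $e\le3n+X$.  If $e>4n$, keep each vertex independently with
probability $\theta=4n/e$ and apply this inequality to the induced drawing.  Taking
expectations gives $\theta^2e\le3\theta n+\theta^4X$, that is, $e^3\le64n^2X$.
\end{proof}

\end{document}
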